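# Scheduling–LPs Bear Arrival Rates

Claude

*Autonomous unpublished manuscript*

### Size-Independent Guarantees for Min–Sum Criteria in Preemptive Stochastic Shops

**Abstract.** Schulz and Skutella scheduled unrelated machines by reading a time-indexed LP solution as probabilities. Their analysis needs each job to queue only once. We extend the principle to jobs that pass through arbitrarily many queues, have random processing times, and are routed adaptively. Each job is an independent, explicitly given, acyclic Markov decision process. Its steps occupy one machine each and may be preempted, and its holding cost never increases. Total weighted completion time is a special case.

For every fixed $\varepsilon>0$, we give a randomized policy, running in expected polynomial time with real arithmetic, whose expected cost is at most
$$(1+\varepsilon)\operatorname{cost}(\pi)+2^{O(1/\varepsilon)}\operatorname{work}(\pi)$$
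for every adaptive policy $\pi$. Here $\operatorname{work}(\pi)$ is the part of the cost that jobs incur while they are being processed. The bound does not depend on the number of machines, jobs or operations, or on the distributions. It yields a constant performance guarantee on all instances, and near-optimality whenever waiting dominates the cost. We show that the exponential dependence on $1/\varepsilon$ is necessary for the LP, and we give a nonpreemptive version whose error depends on the longest step. The main idea is to use the LP values as arrival rates of a simulated queueing network that dummy jobs keep in exact equilibrium.

## 1 Introduction

If jobs independently draw machines and times from a time-indexed LP solution, then every machine is within its capacity on average. When a job queues only once, this is enough. Schulz and Skutella [SS97] showed that its expected completion time is then at most twice its mean time in the LP plus its expected processing time. They obtained a $(2+\varepsilon)$–approximation algorithm for $R\,|\,r_{ij}\,|\sum w_jC_j$, a guarantee that Im and Li [IL16] improved to 1.8786. When a job visits many machines, the argument breaks down: delays at one machine shape the arrivals at the next, and independence is lost. We show that feasibility on average is nevertheless enough.

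Our model is as follows. There are $n$ jobs and $m$ machines. Each job has its own finite set of *states*, all reachable from its initial state. A state $s$ has a *holding cost* $h_s\geqslant0$ and a set $A(s)$ of *steps*. If $A(s)$ is empty, then $s$ is *final* and $h_s=0$; initial states are not final. A step $a\in A(s)$ has a machine $i_a$, an integral length $p_a\geqslant1$, an integral release date $r_a\geqslant0$, and transition probabilities $q_{as'}$. We assume that the transition graph is acyclic and that $h_{s'}\leqslant h_s$ whenever $q_{as'}>0$.

For a job in state $s$, the scheduler commits to one step $a\in A(s)$. The step must be processed for $p_a$ time units on machine $i_a$, not before time $r_a$, and it may be interrupted. A machine works on one step at a time. When the step is complete, the next state is drawn according to $q_{as'}$, independently of the past, and is revealed. A job pays $h_s$ per unit of time in state $s$, starting at time 0. A *policy* finishes all jobs and may use random bits and everything revealed so far. We write $\operatorname{cost}(\pi)$ for the expected total payment under policy $\pi$, and $\operatorname{work}(\pi)$ for the expected amount that jobs pay while they are being processed. Thus $\operatorname{work}(\pi)\leqslant\operatorname{cost}(\pi)$.

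If $h_s=w_j$ in all non-final states of job $j$, the objective is $E(\sum w_jC_j)$. An operation with possible durations $v_1<\dots<v_k$ is a sequence of steps of lengths $v_1,v_2-v_1,\dots$, after each of which the operation may end. Hence the model contains preemptive job shops and flow shops with arbitrary finite processing time distributions. It also contains unrelated machines with chain precedence constraints, and network scheduling in which jobs compete for links on their way to a machine. Routes may depend on what has been observed.

Our main result is a policy with expected cost at most
$$(1+\varepsilon)\operatorname{cost}(\pi)+2^{O(1/\varepsilon)}\operatorname{work}(\pi)\qquad\text{for every policy }\pi. \tag{1}$$
For $\varepsilon=1$, this is an absolute constant performance guarantee; the constant is large and we have not optimized it. For a stochastic job shop with fixed routes, $\operatorname{work}(\pi)$ is simply the weighted sum of the expected job lengths. So the cost of congestion, however large, enters (1) only with the factor $1+\varepsilon$.

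Three lines of earlier work are related. First, for deterministic shops, min–sum guarantees have been derived from makespan algorithms [CPS+96, QS02]. For preemptive job shops, the best published makespan guarantee known to us is $O(\log m/\log\log m)$ [BKS06]. A constant is available for unit operations if no job visits a machine twice [LMR94], and polylogarithmic guarantees are known for chains on unrelated machines [KMPS09]. Without preemption, job shops admit no constant guarantee under standard complexity assumptions, even for the sum of completion times [MS11].

Second, approximation results in stochastic scheduling mostly concern jobs with one operation. The nonpreemptive guarantees in [MSU99, SSU16] grow with the variability of the processing times, and a preemptive 2–approximation is known for identical machines [MV14]. We know of no earlier constant guarantee for stochastic shops. Network-independent ratios have recently been obtained for a different problem, with speed-scalable servers and energy costs [Kha26].

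Third, fluid relaxations give asymptotically optimal schedules and policies when the network and the job types are fixed and the number of jobs of each type tends to infinity [BGS03, NW09]. In (1), every job may be of its own type and the network may be of any size. We also determine the worst-case rate at which the fluid relaxation becomes exact.

We first let every job draw a *plan* from the LP, much as in [SS97]. We then feed the plans into a simulated processor-sharing network. Dummy jobs are added so that the input is exactly Poisson and the network starts in equilibrium. A real job then sees the equilibrium at every point of its route, however often it has met the other jobs before.

The equilibrium properties we use are classical [BCMP75, Kel79, SM81], and simulating such a network to control another system appears in work on switches [SWZ14]. Relaxations that couple Markov decision processes only through expected resource use go back to [Whi88]; see [GKMR11] for a time-indexed one. Geometric intervals and randomly shifted phases are taken from [HSW96, CPS+96]. What we add is the coupling that embeds a finite set of distinct, adaptively controlled jobs into such an equilibrium while wasting only an $\varepsilon$–fraction of the capacity.

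Section 2 presents the LP and derives (1) from a rounding theorem. Section 3 proves the required facts on networks, and Section 4 proves the rounding theorem. Section 5 treats nonpreemptive steps, and Section 6 gives the lower bound. In running times, an elementary operation on real numbers or the draw of a uniform random real counts as one step.

## 2 Stochastic Shop Scheduling with Release Dates

Fix a grid $0=t_0<t_1<\dots<t_L$ and let $I_\ell=[t_{\ell-1},t_\ell)$. The variable $x_{a\ell}$ represents the expected fraction of step $a$ that is processed in $I_\ell$. Let $X_a(t)$ be the piecewise linear function with $X_a(t_\ell)=x_{a1}+\dots+x_{a\ell}$, and put
$$\operatorname{Out}_s(t)=\sum_{a\in A(s)}X_a(t),\qquad \operatorname{In}_s(t)=\sum_a q_{as}X_a(t).$$
A state is *inner* if it is neither initial nor final. The constraints are
$$
\begin{aligned}
&\sum_{a:\,i_a=i}p_ax_{a\ell}\leqslant |I_\ell| &&\text{for all } i \text{ and } \ell, &&(2)\\
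&\operatorname{Out}_s(t_L)=1 &&\text{for all initial } s, &&(3)\\
&\operatorname{Out}_s(t_\ell)\leqslant \operatorname{In}_s(t_\ell) &&\text{for all inner } s \text{ and all } \ell, \text{ with equality for } \ell=L, &&(4)\\
&x_{a\ell}\geqslant0 &&\text{for all } a \text{ and } \ell, \text{ with equality if } t_{\ell-1}<r_a. &&(5)
\end{aligned}
$$
By linearity, the inequality in (4) holds at all times in $[0,t_L]$.

For $a\in A(s)$, let $h_a=h_s$, and let $w_a=h_s-\sum_{s'}q_{as'}h_{s'}\geqslant0$ be the expected drop in holding cost. Define
$$M(x)=\sum_{a,\ell}w_a\,\frac{t_{\ell-1}+t_\ell}{2}\,x_{a\ell},\qquad W(x)=\sum_{a,\ell}h_ap_ax_{a\ell}.$$

We call the grid an *$\varepsilon$–grid* if $t_1=1$, if $t_\ell\leqslant(1+\varepsilon)t_{\ell-1}$ for $\ell\geqslant2$, if all release dates are among $t_0,\dots,t_{L-1}$, and if $|I_L|\geqslant\sum_ap_a$. There is such a grid of size polynomial in the input and in $1/\varepsilon$.

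**Lemma 1.** *On an $\varepsilon$–grid, for every policy $\pi$ there is a feasible $x$ with $M(x)\leqslant(1+\varepsilon)\operatorname{cost}(\pi)$ and $W(x)=\operatorname{work}(\pi)$.*

*Proof.* Let $x_{a\ell}$ be the expected fraction of $a$ that $\pi$ processes in $I_\ell$, where all processing after $t_{L-1}$ is counted in $I_L$. Then (2), (3) and (5) hold, and $W(x)=\operatorname{work}(\pi)$. The outcome of a step is independent of its completion time. Hence, for $\ell<L$,
$$\operatorname{Out}_s(t_\ell)\leqslant\Pr(s\text{ is entered by }t_\ell)=\sum_aq_{as}\Pr(a\text{ is complete by }t_\ell)\leqslant\operatorname{In}_s(t_\ell).$$
For $\ell=L$, both sides equal the probability that $s$ is ever entered.

A job that visits the states $s_0,\dots,s_k$ and completes its steps at times $C_1,\dots,C_k$ pays
$$\sum_{u=1}^k(h_{s_{u-1}}-h_{s_u})\,C_u. \tag{6}$$
Therefore $\operatorname{cost}(\pi)=\sum_aw_aE(C_a)$, where $C_a$ is the completion time of $a$, or 0 if $a$ is not executed. If part of $a$ is counted in $I_\ell$, then $C_a\geqslant\max\{1,t_{\ell-1}\}$. The midpoint of $I_\ell$ is then at most $(1+\varepsilon)C_a$, which gives the bound on $M(x)$. □

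A feasible $x$ defines a random *plan* for each job. This is a path of states and steps in which every step carries a time *stamp*.

**Algorithm Plan**

1) Let $s$ be the initial state and draw $\alpha$ uniformly from $(0,1)$.
2) Let $t=\max\{t'\leqslant t_L:\operatorname{Out}_s(t')\leqslant\alpha\}$, and let $I_\ell$ contain $t$. Choose $a\in A(s)$ with probability proportional to $x_{a\ell}$ and give it the stamp $t$.
3) Let $s$ be the outcome of $a$. Stop if $s$ is final. Otherwise set $\alpha=\operatorname{In}_s(t)$ and return to Step 2.

Different jobs use independent random choices. For a deterministic chain, the stamps are the $\alpha$–points of its operations, with one $\alpha$ per job as in [SS97].

**Lemma 2.** *Almost surely, the plan is well defined, its stamps are nondecreasing, and no step is stamped before its release date. Step $a$ occurs with a stamp of at most $t$ with probability $X_a(t)$. Consequently, for each machine $i$ and every interval $I$, the expected total length of the steps on $i$ that are stamped in $I$ is at most $|I|$.*

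*Proof.* We treat the states in topological order. For an inner state $s$, induction shows that $s$ is entered by a step stamped at most $t$ with probability $\operatorname{In}_s(t)$. This function is continuous. So, on the event that $s$ is entered, $\alpha$ is distributed according to Lebesgue measure on $[0,\operatorname{In}_s(t_L)]=[0,\operatorname{Out}_s(t_L)]$. For the initial state, the same holds by (3).

It follows that $s$ is left by a step stamped at most $t$ with probability $\operatorname{Out}_s(t)$. The choice in Step 2 splits this probability into the terms $X_a(t)$. Stamps do not decrease because $\operatorname{Out}_s\leqslant\operatorname{In}_s$. The remaining claims follow from (5) and (2). □

Plans are not schedules. They may conflict with each other, and consecutive steps of a job may even have the same stamp. The next theorem, proved in Section 4, resolves these conflicts with a job-by-job guarantee.

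**Theorem 3.** *For every $\varepsilon\in(0,1]$ there is a number $\kappa=2^{O(1/\varepsilon)}$ with the following property. For every grid and every feasible $x$, there is a randomized preemptive policy under which the jobs follow plans generated by Algorithm* Plan*. If a step has stamp $t$, and $D$ is the total length of the plan up to and including this step, then its completion time $C$ satisfies*
$$E(C\mid\text{the plan of its job})\leqslant(1+\varepsilon)\,t+\kappa D.$$
*The expected running time is $2^{O(1/\varepsilon)}$ times a polynomial in the size of the instance and the grid.*

**Theorem 4.** *The policy of Theorem 3 has expected cost at most $(1+\varepsilon)M(x)+\kappa W(x)$. Hence, in the model of Section 1 and for every fixed $\varepsilon\in(0,1]$, there is a randomized preemptive policy that satisfies* (1) *and runs in expected polynomial time.*

*Proof.* Condition on the plan of a job, with steps $a_1,\dots,a_k$. The coefficients in (6) are nonnegative, so Theorem 3 can be applied to each term.

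The outcome of a step is independent of its stamp. By Lemma 2, the terms with stamps therefore have total expectation $(1+\varepsilon)\sum_aw_a\int t\,dX_a(t)=(1+\varepsilon)M(x)$. For the other terms, we have
$$\sum_{u=1}^k(h_{s_{u-1}}-h_{s_u})(p_{a_1}+\dots+p_{a_u})=\sum_{u=1}^kh_{a_u}p_{a_u},$$
so their total expectation is $\kappa W(x)$.

Now minimize $(1+\varepsilon)M(x)+\kappa W(x)$ subject to (2)–(5) on an $\varepsilon$–grid. By Lemma 1, the optimum is at most $(1+\varepsilon)^2\operatorname{cost}(\pi)+\kappa\operatorname{work}(\pi)$ for every $\pi$. Replacing $\varepsilon$ by $\varepsilon/3$ gives (1). □

**Corollary 5.** *Consider a preemptive job shop with release dates and objective $E(\sum w_jC_j)$. Each operation may be assigned to one of several machines, where it then stays. Processing times are independent and have explicitly listed, machine-dependent distributions on finitely many positive integers. There is an expected polynomial-time policy whose cost is within an absolute constant of the cost* OPT *of an optimal adaptive policy. If routes are fixed and $P_j$ is the total length of job $j$, then for every fixed $\varepsilon\in(0,1]$ one can achieve*
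$$E\Big(\sum_jw_jC_j\Big)\leqslant(1+\varepsilon)\,\mathrm{OPT}+2^{O(1/\varepsilon)}\sum_jw_jE(P_j).$$

## 3 Processor-Sharing Networks

This section is independent of the LP. Its content belongs to the theory of product-form networks [BCMP75, Kel79, SM81]. Since we need a statement for deterministic lengths, repeated visits and a finite horizon, we include a full proof.

A *route* $\omega$ is a finite, possibly empty, sequence of pieces of positive length, and $|\omega|$ is its total length. Each piece either belongs to a machine or is a pure *delay*. A *customer* consists of a route and a position $z<|\omega|$; at negative positions it is *waiting*. A customer that is waiting or in a delay advances at speed 1. If $n_i$ customers are on pieces of machine $i$, each of them advances at speed $1/n_i$.

Fix a horizon $H>0$ and rates $\lambda_\omega\geqslant0$ for finitely many routes. Let $\mu$ be the measure $\lambda_\omega\,dz$ on the pairs $(\omega,z)$ with $-H\leqslant z<|\omega|$. Let $\mu_i$ be its restriction to the pairs on machine $i$, and let $\rho_i$ be the total mass of $\mu_i$. We assume that $\rho_i\leqslant\rho<1$ for all $i$.

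The *equilibrium* is the random set of customers made up of the following independent parts:

- The customers that are waiting or in a delay form a Poisson process with intensity $\mu$.
- Machine $i$ holds $k$ customers with probability $(1-\rho_i)\rho_i^k$, and they are drawn independently from $\mu_i/\rho_i$.

The hypothesis of the next lemma is known in queueing theory as the balance condition; see [BP02].

**Lemma 6.** *Consider a product of finitely many circles, each cut into finitely many half-open arcs, so that the product is partitioned into boxes. Let $\Phi$ and the components $v_c$ of a vector field $v$ be positive and constant on each box. If, for every $c$, the product $\Phi v_c$ does not depend on the coordinate $z_c$, then the flow $\varphi_t$ of $v$ preserves the measure $\Phi\,dz$.*

*Proof.* Let $\Sigma$ be the union of the faces of the boxes. On a face perpendicular to coordinate $c$, define the measure $\eta=\Phi v_c\,dz_{-c}$, where $z_{-c}$ denotes the other coordinates. By hypothesis, the boxes on the two sides of the face give the same measure.

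For $y\in\Sigma$, let $\tau(y)>0$ be the time until the flow next meets $\Sigma$, and let $S(y)$ be the point where it does. Within a box, $S$ maps the lower faces bijectively onto the upper faces, up to null sets, by moving points along the constant vector $v$. On both sides, the $\eta$–measure of a set is $\Phi\|v\|$ times the volume of its orthogonal projection along $v$. Every face is a lower face of one box and an upper face of one box. Hence $S$ preserves $\eta$.

Almost every point can be written uniquely as $\varphi_u(y)$ with $y\in\Sigma$ and $0\leqslant u<\tau(y)$. In these coordinates, $\Phi\,dz=du\,\eta(dy)$. For bounded measurable $f$, we get
$$
\begin{aligned}
\int\big(f(\varphi_tz)-f(z)\big)\Phi\,dz
&=\int_\Sigma\Big(\int_t^{t+\tau(y)}f(\varphi_uy)\,du-\int_0^{\tau(y)}f(\varphi_uy)\,du\Big)\,\eta(dy)\\
&=\int_\Sigma\int_0^t\big(f(\varphi_uS(y))-f(\varphi_uy)\big)\,du\,\eta(dy)=0. \qquad\square
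\end{aligned}
$$

**Lemma 7.** *Start the network in equilibrium and add a tagged customer with an arbitrary fixed route at position $-z_0$, where $0\leqslant z_0<H$. Let $y\geqslant0$ be at most the length of this route. The probability that the tagged customer has not reached position $y$ by time $H$ is at most*
$$\frac{2}{(1-\rho)^2}\Big(\frac{y}{H-z_0}\Big)^2.$$

*Proof.* Let every untagged customer return to position $-H$ when it finishes. This has no effect on any machine before time $H$, and it turns each position into a point on a circle.

Let $n_i$ count the untagged customers on machine $i$, and put $\Phi=\prod_in_i!$. With respect to a Poisson process of intensity $\mu$ on all pairs, the equilibrium has density $\Phi\cdot\prod_i(1-\rho_i)e^{\rho_i}$. Thus, given the number of customers on each route, their positions have a density proportional to $\Phi$. These numbers do not change over time.

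We use the position of the tagged customer as the clock. Suppose that it is on a piece of machine $i$. On this clock, an untagged customer $c$ has speed
$$v_c=\begin{cases}1&\text{on machine }i,\\ (n_i+1)/n_{i'}&\text{on a machine }i'\neq i,\\ n_i+1&\text{if it is waiting or in a delay.}\end{cases}$$
In all three cases, $\Phi v_c$ equals the value of $(n_i+1)\Phi$ for the configuration without $c$. If the tagged customer is waiting or in a delay, then $\Phi v_c$ equals the value of $\Phi$ without $c$.

Lemma 6 therefore applies during the waiting period of the tagged customer and then during each of its pieces. Consequently, for every fixed $z$, the untagged customers are in equilibrium at the moment when the tagged one reaches position $z$.

Let $G(z)$ be the reciprocal of its true speed at that moment. It is either 1 or distributed as $n_i+1$ in equilibrium, so
$$E(G(z)^2)\leqslant\frac{1+\rho}{(1-\rho)^2}\leqslant\frac2{(1-\rho)^2}.$$
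The time needed to get from position 0 to position $y$ is $\int_0^yG(z)\,dz$. By the Cauchy–Schwarz inequality, its second moment is at most $2y^2/(1-\rho)^2$. Markov's inequality completes the proof. □

## 4 From Plans to Schedules

We now prove Theorem 3. At first we assume that the plans are known in advance and that machines can be shared. Both assumptions are removed at the end of the section.

Let $K,R\geqslant2$ be integers, and set
$$\theta=\ln\frac K{K-1}\leqslant\frac1{K-1},\qquad\sigma=\frac{K(K+1)}{(K-1)^2}\leqslant6.$$
A Poisson variable with mean $\theta$ is positive with probability exactly $1/K$.

The algorithm treats the stamps in *windows*. For a window of width $d$, the *segment* of job $j$ is the route formed by the steps of its plan that are stamped in the window. Let $\nu_j$ be the distribution of this segment under Algorithm Plan, and define
$$Z=\frac{Kd}{(K-1)^2},\qquad H=\frac{(K+1)d}{(K-1)^2},\qquad\lambda=\frac\theta Z\sum_j\nu_j.$$
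By Lemma 2, the loads satisfy $\rho_i\leqslant\theta d/Z\leqslant1-1/K$. So the equilibrium with rates $\lambda$ and horizon $H$ exists.

**Algorithm Q**

1) Draw $U$ uniformly from $[0,1)$. For $g=0,1,\dots$, until all jobs are finished, run *phase* $g$ with $d=d_g=R^{g+U}$, starting at time $\sigma d_gR/(R-1)$. At its start, declare all jobs *attached*. Then perform Steps 2–4 for the windows $[0,d),[d,2d),\dots,[(R-1)d,Rd)$ in turn.
2) The window consists of $K$ consecutive *rounds* of duration $H$. Each job chooses one of them uniformly at random. Steps 3 and 4 are performed for each round.
3) Each job $j$ that chose this round draws a Poisson number with mean $\theta$, conditioned to be positive. It places that many customers uniformly at random in $[-Z,0)$. The first is its *carrier* and has the segment of $j$ as its route. The others get fresh routes from $\nu_j$. On all positions outside $[-Z,0)$, place customers as in the equilibrium.
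4) Simulate the network for $H$ time units. While the carrier of an attached job is served on a step that is not yet complete in reality, process that step at the same rate. All other service is idle time. At the end of the round, *detach* every job whose carrier has not finished its route, and discard all customers.

All random choices are independent. Customers other than carriers are *dummies*. Detached and finished jobs continue to send carriers, and every phase replays the plans from their beginning. Thus the simulation does not depend on the real progress of the jobs.

A window takes $KH=\sigma d$ time units, so each phase ends exactly when the next one starts. If a job is attached, all its steps from earlier windows are complete; hence steps are processed in the right order. The $k$th window starts no earlier than time $kd$, which exceeds all its stamps; hence release dates are respected.

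Fix a job $j$, its plan, and a step of this plan with parameters $t$ and $D$ as in Theorem 3. Consider a phase with $Rd_g>t$. We say that the phase *misses* the step if, in some window, the carrier of $j$ fails to get through the steps of its segment that come no later than the given step. If the phase does not miss it, the step is complete by the end of its window, and so
$$C\leqslant\sigma(t+3d_g). \tag{7}$$

**Lemma 8.** *Given $U$ and the plan of $j$, a phase with $Rd_g>t$ misses the step with probability at most $(2K^3D/d_g)^2$.*

*Proof.* Consider one window. Condition also on the round chosen by $j$ and on the starting position of its carrier.

Any other job $j'$ chooses this round with probability $1/K=1-e^{-\theta}$. So the number of customers it places is exactly Poisson with mean $\theta$. Their routes, including that of its carrier, are independent samples from $\nu_{j'}$. Hence they form a Poisson process on $[-Z,0)$ with rates $(\theta/Z)\nu_{j'}$. These processes are independent for different jobs.

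Besides its carrier, job $j$ places $k$ further customers with probability
$$Ke^{-\theta}\frac{\theta^{k+1}}{(k+1)!}=\frac{K\theta}{k+1}\cdot e^{-\theta}\frac{\theta^k}{k!}\leqslant2\,e^{-\theta}\frac{\theta^k}{k!}.$$
If this number were Poisson with mean $\theta$, the customers other than the carrier of $j$ would be exactly in equilibrium. Every event therefore has at most twice the probability that it has in the setting of Lemma 7, with the carrier as the tagged customer.

Let $y$ be the length of the relevant part of the segment. We apply Lemma 7 with $\rho=1-1/K$ and $H-z_0\geqslant H-Z=d_g/(K-1)^2$. The carrier fails to reach position $y$ with probability at most $4K^6y^2/d_g^2$. The values $y$ of the different windows add up to $D$, so their squares add up to at most $D^2$. A union bound gives the claim. □

*Proof of Theorem 3.* All expectations are conditional on the plan of $j$. Let $g_0$ be the first phase with $Rd_{g_0}>t$. Let $\gamma\geqslant g_0$ be the first phase that does not miss the step; it exists almost surely by Lemma 8. Then
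$$d_\gamma\leqslant d_{g_0}+R\sum_{g\geqslant g_0}d_g\cdot\mathbf 1[\text{phase }g\text{ misses the step}].$$
Put $b=2K^3D$. By Lemma 8, the expectation of the sum, given $U$, is at most
$$\sum_{g:\,d_g\leqslant b}d_g+\sum_{g:\,d_g>b}\frac{b^2}{d_g}\leqslant4b.$$
No independence between phases is needed here.

If $g_0=0$, then $d_{g_0}<R\leqslant RD$. Otherwise $d_{g_0}\leqslant t<Rd_{g_0}$, so $d_{g_0}=tR^{-V}$, where $V$ is the fractional part of $\log_Rt-U$. As $V$ is uniform on $[0,1)$, we get $E(d_{g_0})\leqslant RD+t/\ln R$. Together with (7), this yields
$$E(C)\leqslant\sigma\Big(1+\frac3{\ln R}\Big)t+3\sigma R(1+8K^3)\,D.$$
Choose $K=\lceil12/\varepsilon\rceil+1$ and $R=\lceil e^{9/\varepsilon}\rceil$. Then both factors in front of $t$ are at most $1+\varepsilon/3$, and the claimed bound holds with $\kappa=162RK^3$.

It remains to turn Algorithm Q into a policy and to bound its running time.

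*Sharing.* An *event* is the start or end of a round, or a moment at which a customer enters or finishes a piece. Between consecutive events all rates are constant, and each job uses at most one machine. The time of the next event is known at the previous one. Each machine can therefore deliver the prescribed amounts one job after another. At every event, the real progress is the same as with sharing.

*Unknown outcomes.* Imagine that the outcomes of all steps are drawn in advance and hidden. Together with the random choices of Algorithm Plan, which are made once and remembered, they determine the *true plans*. These are independent and distributed as in Lemma 2.

In each phase, the simulation reads the first step of each plan at the start. It reads each later step, with its stamp, only when the carrier finishes the preceding one. For an attached job, the preceding step is then complete in reality, so the next step of the true plan is known. Once a job is detached, we generate the rest of its plan, for this phase only, by continuing Algorithm Plan from the last step read with privately simulated outcomes and choices.

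We check that Lemma 8 remains valid. Whether a phase misses a step of $j$ is decided no later than the moment when $j$ is detached. So we may assume in the analysis that $j$ is read from its true plan throughout.

Now consider the other jobs. The simulation of a phase uses nothing from earlier phases except by reading the true plans from their beginning. Which source it reads next depends only on what it has read in this phase and on the random choices of Algorithm Q for this phase. Given this information, $U$, and the plan of $j$, the next step has the same distribution under either source, because Algorithm Plan is a Markov chain on stamped steps. Hence the plans read in this phase are independent, have the original distributions, and are independent of the choices of Algorithm Q for this phase. This is all that the proof of Lemma 8 uses.

*Running time.* The distributions $\nu_j$ are never listed. The route of a waiting dummy is obtained by simulating Algorithm Plan. For a dummy that starts on machine $i$, choose a step $a$ on $i$ and a stamp $t$ in the window with probability proportional to $p_a\,dX_a(t)$. Choose a uniform position within $a$, and continue Algorithm Plan from there to the end of the window. The part of the route behind the dummy is irrelevant.

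The number of customers in a round is a sum of independent Poisson and geometric variables with total mean $O(n+mK)$. Each customer causes polynomially many events, and a phase has $RK$ rounds. Once $Rd_g>t_L$, Lemma 8 shows that some job is unfinished after phase $g$ with probability at most $n(2K^3\sum_ap_a/d_g)^2$. So the expected number of phases is polynomial as well. □

## 5 Nonpreemptive Scheduling

The hardness result of [MS11] rules out (1) for nonpreemptive schedules. A bound of the same form does hold if every step is charged as though it had the maximum length $p_{\max}$. Let $\operatorname{steps}(\pi)$ be the expected sum of $h_a$ over the steps that $\pi$ executes.

We use a theorem of Parekh and Gallager [PG93]. Suppose that tasks of length at most $p_{\max}$ arrive at one machine. Whenever the machine is free, let it start the available task that would finish first under processor sharing if nothing else arrived, and run that task to completion. Then every task finishes at most $p_{\max}$ later than under processor sharing.

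**Theorem 9.** *For every fixed $\varepsilon\in(0,1]$, there is a randomized expected polynomial-time policy that never interrupts a step and has expected cost at most*
$$(1+\varepsilon)\operatorname{cost}(\pi)+2^{O(1/\varepsilon)}\,p_{\max}\operatorname{steps}(\pi)$$
*for every policy $\pi$, even a preemptive one.*

*Proof.* After each step of a plan, insert a delay of length $p_{\max}$ with the same stamp. This does not change the machine loads. Run the simulation of Algorithm Q with $d_g=p_{\max}R^{g+U}$, and read the next step of a plan only at the end of the delay. Since $\theta/Z\leqslant1/d_g\leqslant1/p_{\max}$, the expected number of dummies that start in delays is at most the number of steps in the instance. They are sampled in the same way as the dummies on machines.

Within a round, each real machine applies the rule of Parekh and Gallager to all pieces that reach it in the simulation. Pieces present at the start count with their remaining lengths. The machine executes a piece if it is a not yet executed step on the carrier of an attached job, and otherwise idles for the length of the piece. If the next piece would run past the end of the round, the machine idles until then.

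Whenever the carrier of an attached job finishes a delay, the preceding step is complete in reality. So the schedule is feasible, and outcomes are known in time.

For the $k$th step of a plan, apply the analysis of Section 4 to the delay that follows it. Here $p_{\max}\leqslant D\leqslant2kp_{\max}$, so $d_0\leqslant RD$ still holds, and $E(C)\leqslant(1+\varepsilon)t+2\kappa kp_{\max}$. The proof of Theorem 4 now applies with $2p_{\max}\sum_{a,\ell}h_ax_{a\ell}$ in place of $W(x)$. □

For a deterministic nonpreemptive job shop in which job $j$ has $k_j$ operations, the additive term is $2^{O(1/\varepsilon)}p_{\max}\sum_jw_jk_j$, independently of the number of machines and job types. If all steps have equal length, we get a constant performance guarantee without preemption. Note that an operation of random duration consists of several steps, and the policy may still pause between them.

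## 6 Quality of the LP Relaxation

The factor $2^{O(1/\varepsilon)}$ comes from the large ratio $R$ between consecutive phases. We show that no rounding of the LP can avoid it. The reason is that a short delay can make jobs miss a sequence of ever longer periods that the LP has reserved for them.

**Theorem 10.** *Let $0<\varepsilon\leqslant1/16$. Suppose that, for every deterministic job shop with release dates, every grid and every feasible $x$, there is a preemptive schedule of cost at most $(1+\varepsilon)M(x)+\kappa W(x)$. Then $\kappa\geqslant\frac16\cdot2^{\lfloor1/(16\varepsilon)\rfloor}$.*

*Proof.* Let $N=\lfloor1/(16\varepsilon)\rfloor$ and $B=(3N+2)2^N$. Multiplying all times by $B$ makes the following instance integral.

- There are $B$ *through jobs* of weight $2^{-N}/B$, released at time 0. Each starts with an operation of length 2 on a machine of its own. It then visits the machines $k=1,\dots,N$ in order and needs $2^k/B$ time units on machine $k$.
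- For each $k=1,\dots,N$, there are $3B$ *local jobs* of weight $2^{-k}/B$, released at time $2^k$. Each has one operation of length $2^k/B$ on machine $k$.

On the grid $0,2,4,8,\dots,2^{N+2}$, define $x$ as follows. Spread the first operations of the through jobs uniformly over $[0,2)$ and their operations on machine $k$ over $[0,2^k)$. Spread the local jobs of machine $k$ over $[2^k,2^{k+2})$. This solution is feasible, and
$$M(x)=\tfrac{15}2N+\tfrac12\leqslant8N,\qquad W(x)\leqslant2^{1-N}+\frac{3N+2}B=3\cdot2^{-N}.$$

Consider any schedule. Let $\delta_k2^k$ be the time that machine $k$ spends on through jobs during $[2^k,2^{k+1}]$. Let $f_k2^k$ be the time it spends on them during $[0,2^{k+1}]$, and put $f_0=0$. At most $f_{k-1}B$ through jobs reach machine $k$ before time $2^k$. Hence $f_k\leqslant f_{k-1}+\delta_k$, and $f:=f_{N-1}$ satisfies $f\leqslant\sum_k\delta_k$.

The $c$th local job to finish on machine $k$ does so no earlier than $2^k(1+c/B)$. If $c>B$, it finishes after time $2^{k+1}$, and this lower bound increases by $\delta_k2^k$. So the local jobs of machine $k$ cost at least $\frac{15}2+2\delta_k$.

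The $c$th through job to finish does so no earlier than $2^Nc/B$. By time $2^N$, machine $N$ has spent at most $f2^N$ time units on through jobs. For $c>fB$, the lower bound therefore increases by $(1-f)2^N$. So the through jobs cost at least $\frac12+(1-f)^2$.

In total, the schedule costs at least $M(x)+2f+(1-f)^2\geqslant M(x)+1$. The hypothesis gives $1\leqslant8N\varepsilon+3\kappa2^{-N}\leqslant\frac12+3\kappa2^{-N}$, and the claim follows. □

Choosing $\varepsilon$ as a suitable multiple of $1/\log(M/W)$ in Theorem 4 gives cost $M\cdot(1+O(1/\log(M/W)))$ as $M/W\to\infty$. The instances above attain this rate. Thus the worst-case relative error of the relaxation is $\Theta(1/\log(M/W))$, both for deterministic job shops and for the full stochastic model. This is a statement about the LP, and it leaves open whether other methods can improve the dependence on $\varepsilon$ in (1).
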